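\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\brox}{brox}
\DeclareMathOperator{\sn}{sn}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{Negative curvature accelerates the ball-proximal point method:\\
sharp complexity on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian ball-proximal point method minimizes a convex function on a Hadamard
manifold by repeated minimization over metric balls. For radius $t$ and initial distance
$D$ to the solution set, Babu, Ferreira, Prudente, Yao and Zhao proved a linear rate and
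termination within $\lceil D^2/t^2\rceil$ steps. We determine the worst-case complexity
when the sectional curvature is at most $-\kappa^2$. The worst-case number of steps is
exactly $\lceil\ln\cosh(\kappa D)/\ln\cosh(\kappa t)\rceil$ in every dimension $n\ge2$.
Relative accuracy $\varepsilon$ is reached within
$\lceil t^{-1}(D^2+50\kappa^{-1}D\ln(1/\varepsilon))^{1/2}\rceil$ steps, so the logarithmic
factor that multiplies $D/t$ in the Euclidean bound disappears as long as
$\ln(1/\varepsilon)=O(\kappa D)$. Combined with the Euclidean bound, which we extend to
manifolds, these estimates are optimal up to absolute constants in all four parameters.
Nonsummable radii give finite termination whenever a minimizer exists. In hyperbolic space
of fixed dimension, the worst-case number of steps for $t\le\min\{1,D\}$ has order
$t^{-2}\ln(1+t\sinh D)$.
\end{abstract}

\noindent{\bf Keywords:} ball-proximal point method, worst-case complexity, finite
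termination, negative curvature, Hadamard manifolds.

\medskip
\noindent{\bf AMS subject classification:} 90C25, 90C60, 53C20.

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p),
\end{equation}
where $f\colon\M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and geodesically
convex, and $\M$ is a finite-dimensional Hadamard manifold with sectional curvature at most
$-\kappa^2$ for some $\kappa\ge0$. The choice $\kappa=0$ covers all Hadamard manifolds. We
write $\Omega^*$ for the solution set and $f^*$ for the infimum of $f$.

The proximal point method for \eqref{eq:problem} goes back to Ferreira and Oliveira
\cite{FO}. Replacing its quadratic penalty by a ball constraint gives the iteration
\[
p_{k+1}\in\arg\min\{f(z):\ d(p_k,z)\le t_k\}.
\]
In $\mathbb R^n$ this iteration appears in Carmon et al.\ \cite{Carmon}, and Gruntkowska,
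Li, Rane and Richt\'arik \cite{GLRR} developed it as the ball-proximal, or broximal, point
method. Babu, Ferreira, Prudente, Yao and Zhao \cite{BFPYZ} introduced the Riemannian
version, RB--PPM. With $D=\dist(p_0,\Omega^*)$, their main results
\cite[Theorems 18, 20 and 22]{BFPYZ} are
\begin{equation}\label{eq:old}
\sum_{k<K}t_k^2\ge D^2\ \Longrightarrow\ p_K\in\Omega^*,
\qquad\quad
\frac{f(p_K)-f^*}{f(p_0)-f^*}\le\prod_{k<K}\Bigl(1+\frac{t_k}{D}\Bigr)^{-1},
\end{equation}
and asymptotic convergence when $\sum_kt_k=+\infty$.

The strongest later results that we know are Euclidean and are due to Richt\'arik and Li
\cite{RL}. For a constant radius $t$, they show that relative accuracy $\varepsilon$ takes
at most
\begin{equation}\label{eq:RL}
\min\Bigl\{\Bigl\lceil\frac Dt\sqrt{\tfrac12\ln(1/\varepsilon)}\Bigr\rceil,\
\Bigl\lceil\frac{D^2}{t^2}\Bigr\rceil\Bigr\}
\end{equation}
steps, and that the quadratic bound is asymptotically sharp when the dimension is
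unrestricted. Using self-contracted curves \cite{DDDL}, they also obtain finite termination
for nonsummable radii and a bound of $O_n(1+D/t)$ steps in $\mathbb R^n$.

Curvature plays no role in \eqref{eq:old} or \eqref{eq:RL}. For first-order methods,
negative curvature is known to increase the complexity \cite{CB1,CB2}. On the other hand,
Ohta \cite{OhtaHyp} showed that in a Gromov hyperbolic space a proximal step moves straight
towards a minimizer, up to an error that depends on the Lipschitz constant of $f$. That
error is incurred at every step, so the estimate is informative only for long steps.

Our purpose is to find how much RB--PPM gains from negative curvature, for steps of every
length and with no further assumption on $f$. Put
$\psi(r)=2\kappa^{-2}\ln\cosh(\kappa r)$, with $\psi(r)=r^2$ if $\kappa=0$, and
$T_K=\sum_{k<K}t_k$. We prove the following.

\begin{itemize}
\item The method terminates once $\sum_{k<K}\psi(t_k)\ge\psi(D)$
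(Theorem~\ref{th:term}). This threshold is exact for every sequence of radii and in every
dimension $n\ge2$ (Theorem~\ref{th:exact}). In particular, the Euclidean bound $O_n(1+D/t)$
does not hold uniformly over Hadamard surfaces.

\item The objective values satisfy
\[
\frac{f(p_K)-f^*}{f(p_0)-f^*}\le
\exp\Bigl(-\max\Bigl\{\frac{T_K}{D},\ \frac{2T_K^2}{D^2},\
\frac{\kappa(T_K^2-D^2)}{50D}\Bigr\}\Bigr)
\]
(Theorem~\ref{th:rate}). The first term implies the rate in \eqref{eq:old}, and the second
carries the rate of \cite{RL} over to manifolds. The third term is our main estimate.

\item For $t\le D$ and $\varepsilon\le1/2$, the worst-case number of steps is, up to
absolute constants,
\[
\frac Dt+\min\Bigl\{\frac Dt\sqrt{\frac{\ln(1/\varepsilon)}{1+\kappa D}},\
\frac{D^2}{(1+\kappa D)\,t^2}\Bigr\}
\]
(Theorem~\ref{th:order}). Apart from the $D/t$ steps needed to cover the distance,
curvature thus divides the two terms of \eqref{eq:RL} by $\sqrt{1+\kappa D}$ and
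$1+\kappa D$.

\item If $\Omega^*\neq\varnothing$, nonsummable radii give finite termination on every
Hadamard manifold (Theorem~\ref{th:dich}). This follows the argument of \cite{RL}. In
hyperbolic space $\mathbb H^n$ we find the sharp form of this statement: a total radius
$O_n(\sinh D)$ suffices, and the worst-case number of steps has order
$t^{-2}\ln(1+t\sinh D)$ (Theorems~\ref{th:hyp} and~\ref{th:hyplow}).
\end{itemize}

The proofs of \eqref{eq:old} and \eqref{eq:RL} test each step against a minimizer. For our
main estimate we test it against points on the geodesic from a \emph{later} point of the
trajectory to a minimizer. Geodesics with a common endpoint approach each other
exponentially fast. As a result, the trajectory can move sideways only if the slope of $f$
along it decays quickly.

Section~\ref{sec:not} collects the geometric tools. Section~\ref{sec:map} treats the
ball-proximal map, and Section~\ref{sec:method} proves the upper bounds.
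Section~\ref{sec:ex} gives the matching examples, and Section~\ref{sec:final} lists what
remains open.

\section{Notation and terminology}\label{sec:not}

We write $\log_x=\exp_x^{-1}$, $[x,y]$ for the geodesic segment from $x$ to $y$, and
$\mathbb B(x,t)$ for the closed ball. If $C$ is nonempty, closed and convex, then
$\mathcal P_C$ is the metric projection onto $C$, and $\dist(\cdot,C)$ is convex and
$1$-Lipschitz. The $n$-dimensional Hadamard manifold of constant curvature $-\kappa^2$ is
$\mathbb M^n_\kappa$, and $\mathbb H^n=\mathbb M^n_1$. Put $\sn r=\sinh(\kappa r)/\kappa$,
with $\sn r=r$ if $\kappa=0$. For $\kappa>0$ we have $\psi'(r)=2\tanh(\kappa r)/\kappa$.
Integrating $u/(1+u)\le\tanh u\le\min\{u,1\}$ therefore gives
\begin{equation}\label{eq:psi}
\frac{r^2}{1+\kappa r}\le\psi(r)\le\min\Bigl\{r^2,\frac{3r^2}{1+\kappa r}\Bigr\},
\end{equation}
which also holds for $\kappa=0$.

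The manifold $\M$ is a $\mathrm{CAT}(-\kappa^2)$ space: distances and angles in a geodesic
triangle are at most the corresponding ones in its comparison triangle in
$\mathbb M_\kappa^2$ \cite[Chapter II.1]{BH}. We use the following standard consequences.

\begin{lemma}\label{le:comp}
Let $x,y,z\in\M$.
\begin{enumerate}
\item Along a unit speed geodesic $\gamma$, the function
$\langle\gamma'(s),\log_{\gamma(s)}z\rangle=-\frac12\frac{d}{ds}d^2(\gamma(s),z)$ has
derivative at most $-1$.
\item $\|\log_xy-\log_xz\|\le d(y,z)$.
\item If $\langle\log_yx,\log_yz\rangle\le0$, then
$\psi(d(x,z))\ge\psi(d(x,y))+\psi(d(y,z))$. Equality holds for a right angle in
$\mathbb M_\kappa^n$.
\end{enumerate}
\end{lemma}

The next lemma measures how close two geodesics with a common endpoint are.

\begin{lemma}\label{le:thin}
Let $\kappa=1$ and $x,y,o\in\M$. Put $r=d(x,o)$ and $b=d(x,y)$.
\begin{enumerate}
\item If $b\le2<r$ and $m\in[x,o]$ satisfies $d(x,m)=2$, then $\dist(m,[y,o])\le b/4$.
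\item If $b,r>0$ and $d(y,o)\le r$, then the angle $\beta$ between $\log_xy$ and $\log_xo$
satisfies
\[
1-\cos\beta\le\frac{b+d(y,o)-r}{\sinh b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By comparison, it suffices to prove both claims in $\mathbb H^2$.

(i) The angle $\omega$ at $o$ is acute because $b<r$. Let $z$ be the foot of the
perpendicular from $m$ to the line through $o$ and $y$. Since $d(o,z)\le r-2\le d(o,y)$,
we have $z\in[y,o]$. The number $\sinh r\sin\omega$ is the hyperbolic sine of the distance
from $x$ to that line, so it is at most $\sinh b$. Hence
\[
d(m,z)\le\sinh d(m,z)=\sinh(r-2)\sin\omega\le e^{-2}\sinh b
\le e^{-2}\,\frac{\sinh2}{2}\,b\le\frac b4 .
\]

(ii) The law of cosines and the convexity of $\cosh$ give
\[
\sinh r\,\sinh b\,(1-\cos\beta)=\cosh d(y,o)-\cosh(r-b)
\le\bigl(d(y,o)-r+b\bigr)\sinh d(y,o).
\]
Now use $d(y,o)-r+b\ge0$ and $d(y,o)\le r$.
\end{proof}

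A finite or infinite sequence $(x_k)$ is \emph{self-contracted} if
$d(x_j,x_l)\le d(x_i,x_l)$ whenever $i\le j\le l$. The following results are known for
possibly discontinuous curves, and we state them for piecewise constant ones. For (i) see
\cite{DDDL} or \cite[Theorem 2.8]{OhtaSC}, noting that the diameter of the sequence is at
most $2\|x_0-x_m\|$. For (ii) see \cite[Theorem 2.1]{DDDR} or \cite[Theorem 3.3]{OhtaSC}.

\begin{theorem}\label{th:sc}
\begin{enumerate}
\item There is a constant $L_n$ such that every self-contracted sequence $x_0,\dots,x_m$ in
$\mathbb R^n$ satisfies $\sum_{k<m}\|x_{k+1}-x_k\|\le L_n\|x_0-x_m\|$.
\item Every bounded self-contracted sequence in $\M$ satisfies
$\sum_kd(x_k,x_{k+1})<+\infty$.
\end{enumerate}
\end{theorem}

\section{Riemannian ball-proximal map}\label{sec:map}

For $p\in\dom f$ and $t>0$, let $\brox_f^t(p)$ be the set of minimizers of $f$ over
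$\mathbb B(p,t)$. This set is nonempty because the ball is compact.

\subsection{The ball-proximal subproblem}

We need a variant of the optimality condition \cite[Theorem 11]{BFPYZ} in which a
difference quotient replaces the multiplier. The direct proof below needs no constraint
qualification.

\begin{lemma}\label{le:step}
Let $p_+\in\brox_f^t(p)$ and $p_+\notin\Omega^*$. Then $\brox_f^t(p)=\{p_+\}$,
$d(p,p_+)=t$, and $g:=(f(p)-f(p_+))/t>0$. Moreover, with $\nu=-t^{-1}\log_{p_+}p$,
\begin{equation}\label{eq:step}
f(p_+)-f(z)\le g\,\langle\nu,\log_{p_+}z\rangle\qquad\text{whenever }f(z)\le f(p_+).
\end{equation}
\end{lemma}

\begin{proof}
The function $v(\rho)=\min_{\mathbb B(p,\rho)}f$ is finite and nonincreasing on
$[0,+\infty)$. It is convex because $f$ and $d(p,\cdot)$ are convex. Since
$p_+\notin\Omega^*$, we have $v(\rho)<v(t)$ for some $\rho>t$, so the right derivative
$-\mu$ of $v$ at $t$ is negative. For all $x\in\M$,
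\begin{equation}\label{eq:support}
f(x)\ge v(d(p,x))\ge f(p_+)+\mu\bigl(t-d(p,x)\bigr).
\end{equation}
Thus every point of $\brox_f^t(p)$ is at distance $t$ from $p$. The midpoint of two distinct
such points would be a minimizer inside the open ball, which proves uniqueness. Taking $x=p$
gives $g\ge\mu$.

Now take $x=\exp_{p_+}(\lambda\log_{p_+}z)$ in \eqref{eq:support}, use
$f(x)\le f(p_+)+\lambda(f(z)-f(p_+))$, divide by $\lambda$, and let $\lambda\downarrow0$.
The gradient of $d(p,\cdot)$ at $p_+$ is $\nu$, so
$f(p_+)-f(z)\le\mu\langle\nu,\log_{p_+}z\rangle$. The left side is nonnegative, so we may
replace $\mu$ by $g$.
\end{proof}

\subsection{Prescribing the ball-proximal map}

All our examples come from one observation: relaxed projections onto nested convex sets are
exact ball-proximal steps of a single convex function. Maxima of distance functions were
used earlier for first-order lower bounds in hyperbolic space \cite{CB2}.

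\begin{lemma}\label{le:nested}
Let $C_0\supset\dots\supset C_J=\{o\}$ be closed convex sets, $x_0\notin C_0$ and
$q\in(0,1)$. For $0\le j\le J$, put $a_j=\dist(x_j,C_j)$, and let $x_{j+1}$ be the point of
$[x_j,\mathcal P_{C_j}(x_j)]$ at distance $(1-q)a_j$ from $x_j$. Then
\[
f=\max_{0\le j\le J}f_j,\qquad f_j=\frac{q^j}{a_j}\dist(\cdot,C_j),
\]
is convex and Lipschitz, with $\Omega^*=\{o\}$, $f^*=0$ and $f(x_j)=q^j$. If $p\ne p'$ lie in
this order on $[x_j,x_{j+1}]$ and $t=d(p,p')$, then $\brox_f^t(p)=\{p'\}$.
\end{lemma}

\begin{proof}
Write $u_j=\dist(\cdot,C_j)$. Since $a_{j+1}\ge u_j(x_{j+1})=qa_j$, all $a_j$ are positive.
Clearly $f$ is convex, Lipschitz and nonnegative, and it vanishes exactly at $o$.

If $i\ge j$, then $\mathcal P_{C_i}(x_i)\in C_j$, and convexity gives
$u_j(x_{i+1})\le qu_j(x_i)$. If $i\le j$, then
$d(x_i,x_{i+1})=(1-q)u_i(x_i)\le(1-q)u_j(x_i)$, so $u_j(x_{i+1})\ge qu_j(x_i)$. Hence
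$i\mapsto q^{-i}u_j(x_i)$ is maximal at $i=j$ and $i=j+1$. In other words,
$f_j(x_i)\le q^i$, with equality for $i\in\{j,j+1\}$. This gives $f(x_i)=q^i$.

On $[x_j,x_{j+1}]$ the function $f_j$ is affine, lies below $f$, and agrees with $f$ at both
ends. So $f=f_j$ on that segment. For $z\in\mathbb B(p,t)$ we obtain
$f(z)\ge f_j(z)\ge f_j(p)-q^jt/a_j=f(p')$. As $f(p')>0$, uniqueness follows from
Lemma~\ref{le:step}.
\end{proof}

\section{Riemannian ball-proximal point method}\label{sec:method}

The method of \cite{BFPYZ} is as follows. We keep the sequence constant after it reaches
$\Omega^*$.

\begin{quote}
{\bf Algorithm RB--PPM.}\\
{\bf Step 0.} Choose $p_0\in\dom f$ and positive radii $(t_k)_{k\ge0}$. Set $k=0$.\\
{\bf Step 1.} If $p_k\in\Omega^*$, put $p_j=p_k$ for all $j>k$ and stop.\\
{\bf Step 2.} Choose $p_{k+1}\in\brox_f^{t_k}(p_k)$, increase $k$ by one, and return to Step 1.
\end{quote}

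The values $f(p_k)$ are nonincreasing. We first sharpen the decrease of the squared distance
proved in \cite{BFPYZ}.

\begin{lemma}\label{le:drop}
If $p_{k+1}\notin\Omega^*$ and $f(z)\le f(p_{k+1})$, then
$\psi(d(p_{k+1},z))\le\psi(d(p_k,z))-\psi(t_k)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:step}, $d(p_k,p_{k+1})=t_k$ and
$\langle\log_{p_{k+1}}p_k,\log_{p_{k+1}}z\rangle\le0$. Apply Lemma~\ref{le:comp}(iii).
\end{proof}

To treat all radii at once, we interpolate the iterates. For the next two lemmas, fix
$K\ge1$ and a point $\bar p$ with $f(\bar p)<f(p_K)$, and put $T=T_K$. Let
$\gamma\colon[0,T]\to\M$ be the unit speed broken geodesic with $\gamma(T_k)=p_k$. Let
$\varphi$ be the piecewise affine function with $\varphi(T_k)=f(p_k)-f(\bar p)$.
Derivatives are taken from the right on $[0,T)$ and from the left at $T$. Define
\[
g(s)=-\varphi'(s)>0,\qquad r(s)=d(\gamma(s),\bar p),\qquad
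h_z(s)=\langle\gamma'(s),\log_{\gamma(s)}z\rangle .
\]

\begin{lemma}\label{le:path}
The function $g$ is nonincreasing, and the following hold.
\begin{enumerate}
\item $h_{\bar p}\ge\varphi/g>0$ on $[0,T]$. In particular $r>0$, and
$c:=-r'=h_{\bar p}/r$ takes values in $(0,1]$.
\item If $0\le s<u\le T$ and $z\in[\gamma(u),\bar p]$, then
$h_z(s)\ge(\varphi(s)-\varphi(u))/g(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_k=(f(p_k)-f(p_{k+1}))/t_k$ be the value of $g$ on the $k$th segment. For $k\le K-2$,
inequality \eqref{eq:step} with $z=p_{k+2}$ gives $g_{k+1}t_{k+1}\le g_kt_{k+1}$. So $g$ is
nonincreasing.

Let $s\in[T_k,T_{k+1})$, or let $s=T$ and $k=K-1$. If $f(z)\le f(p_{k+1})$, then
Lemma~\ref{le:comp}(i) and \eqref{eq:step} give
\begin{equation}\label{eq:evi}
h_z(s)\ge T_{k+1}-s+\frac{f(p_{k+1})-f(z)}{g_k}
=\frac{\varphi(s)-\bigl(f(z)-f(\bar p)\bigr)}{g(s)} .
\end{equation}
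Taking $z=\bar p$ proves (i).

For (ii), suppose first that $u\ge T_{k+1}$. Convexity gives
$f(\gamma(u))-f(\bar p)\le\varphi(u)$, and then
$f(z)-f(\bar p)\le\varphi(u)\le\varphi(T_{k+1})$. So \eqref{eq:evi} applies and proves the
claim. Suppose now that $u<T_{k+1}$. The vector $\log_{\gamma(u)}z$ is a nonnegative multiple
of $\log_{\gamma(u)}\bar p$, so $h_z(u)\ge0$ by (i). Lemma~\ref{le:comp}(i) then gives
$h_z(s)\ge u-s=(\varphi(s)-\varphi(u))/g(s)$.
\end{proof}

The next lemma is the central step. It bounds the length of the trajectory by its progress
towards $\bar p$ and the logarithmic decay of its slope.

\begin{lemma}\label{le:window}
Let $\kappa=1$, $0<a\le T$ and $\Gamma=\ln(g(a)/g(T))$. Then
\begin{align}
T-a&\le\frac{8}{3\ell}\bigl(r(a)-r(T)\bigr)+\frac{2\ell}{3}\,\Gamma+\ell
\qquad\text{for all }\ell\in(0,2],\label{eq:short}\\
T-a&\le r(a)-r(T)+14\,\Gamma+14.\label{eq:long}
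\end{align}
\end{lemma}

\begin{proof}
We use windows of length $\ell$, with $\ell=10$ for \eqref{eq:long}. Both claims are trivial
if $T-a\le\ell$, so assume $T-a>\ell$. The function $G=-\ln g$ is nondecreasing. For
$s\in[a,T-\ell]$, put
\[
\eta(s)=\frac1\ell\int_0^\ell\bigl(G(s+\sigma)-G(s)\bigr)\,d\sigma\ge0 .
\]
For $0\le\sigma\le\ell$ we have
$\int_a^{T-\ell}(G(s+\sigma)-G(s))\,ds
=\int_{T-\ell}^{T-\ell+\sigma}G-\int_a^{a+\sigma}G\le\sigma\Gamma$. Therefore
\begin{equation}\label{eq:avg}
\int_a^{T-\ell}\eta(s)\,ds\le\frac{\ell\,\Gamma}2 .
\end{equation}
Fix $s\in[a,T-\ell]$, and put $x=\gamma(s)$, $y=\gamma(s+\ell)$ and $b=d(x,y)\le\ell$.
Lemma~\ref{le:path}(ii) and $e^{-u}\ge1-u$ give
\begin{equation}\label{eq:ahead}
h_z(s)\ge\int_0^\ell\frac{g(s+\sigma)}{g(s)}\,d\sigma\ge\ell\bigl(1-\eta(s)\bigr)
\qquad\text{for all }z\in[y,\bar p].
\end{equation}

\emph{Proof of \eqref{eq:short}.} If $r(s)\le2$, take $z=\bar p$, so that
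$h_z(s)\le2c(s)$. If $r(s)>2$, let $m\in[x,\bar p]$ be at distance $2$ from $x$.
Lemma~\ref{le:thin}(i) provides $z\in[y,\bar p]$ with $d(m,z)\le\ell/4$, and
Lemma~\ref{le:comp}(ii) gives $h_z(s)\le h_m(s)+\ell/4=2c(s)+\ell/4$. In both cases
\eqref{eq:ahead} yields $\ell(1-\eta(s))\le2c(s)+\ell/4$, that is,
\[
1\le\frac8{3\ell}\,c(s)+\frac43\,\eta(s).
\]
Integrate over $[a,T-\ell]$, and use \eqref{eq:avg}, $c>0$ and $\int_a^Tc=r(a)-r(T)$.

\emph{Proof of \eqref{eq:long}.} Here $\ell=10$. We claim that
\begin{equation}\label{eq:selfbound}
1-c(s)\le2\eta(s)+\frac1{35}\int_s^{s+10}(1-c).
\end{equation}
This is clear if $\eta(s)\ge1/2$. Otherwise \eqref{eq:ahead} with $z=y$ shows that
$b\ge5$, and that the angle $\alpha$ between $\gamma'(s)$ and $\log_xy$ satisfies
$\cos\alpha\ge10(1-\eta(s))/b\ge1-\eta(s)$. Let $\beta$ be the angle between $\log_xy$ and
$\log_x\bar p$. Since $r$ is decreasing and $\sinh5>70$, Lemma~\ref{le:thin}(ii) gives
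\[
1-\cos\beta\le\frac{10+r(s+10)-r(s)}{70}=\frac1{70}\int_s^{s+10}(1-c).
\]
Let $e_1,e_2,e_3$ be the unit vectors in the directions of $\gamma'(s)$, $\log_xy$ and
$\log_x\bar p$. Then
\[
1-c(s)=\tfrac12\|e_1-e_3\|^2\le\|e_1-e_2\|^2+\|e_2-e_3\|^2
=2(1-\cos\alpha)+2(1-\cos\beta),
\]
which proves \eqref{eq:selfbound}.

Put $E=\int_a^T(1-c)=T-a-r(a)+r(T)$. Integrating \eqref{eq:selfbound} over $[a,T-10]$ and
using \eqref{eq:avg}, we get $E-10\le10\,\Gamma+\frac{10}{35}E$. Hence $E\le14(\Gamma+1)$,
which is \eqref{eq:long}.
\end{proof}

\subsection{Iteration complexity analysis}

We begin with termination. For $\kappa=0$, the following result is
\cite[Theorem 18]{BFPYZ}.

\begin{theorem}\label{th:term}
Let $\Omega^*\ne\varnothing$ and $\dist(p_0,\Omega^*)\le D$. If
$\sum_{k<K}\psi(t_k)\ge\psi(D)$, then $p_K\in\Omega^*$. In particular, for $t_k\equiv t$ the
method reaches $\Omega^*$ within $\lceil\psi(D)/\psi(t)\rceil$ steps.
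\end{theorem}

\begin{proof}
Let $p^*=\mathcal P_{\Omega^*}(p_0)$. If $p_K\notin\Omega^*$, then Lemma~\ref{le:drop} gives
$0<\psi(d(p_K,p^*))\le\psi(D)-\sum_{k<K}\psi(t_k)$, a contradiction.
\end{proof}

We now prove the main estimate. It allows an arbitrary comparison point, so it also applies
when $\Omega^*=\varnothing$.

\begin{theorem}\label{th:rate}
Let $f(\bar p)<f(p_0)$ and $D=d(p_0,\bar p)$. For all radii and all $K\ge1$,
\begin{equation}\label{eq:rate}
\frac{f(p_K)-f(\bar p)}{f(p_0)-f(\bar p)}\le
\exp\Bigl(-\max\Bigl\{\frac{T_K}{D},\ \frac{2T_K^2}{D^2},\
\frac{\kappa(T_K^2-D^2)}{50D}\Bigr\}\Bigr).
\end{equation}
In particular, if $\kappa>0$, $t_k\equiv t$ and $\varepsilon\in(0,1)$, then the left side is
at most $\varepsilon$ as soon as
\begin{equation}\label{eq:K}
K\ge\frac1t\sqrt{D^2+\frac{50D}{\kappa}\ln\frac1\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $f(p_K)>f(\bar p)$ and use the notation of Lemma~\ref{le:path}. We must bound
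$\Lambda=\ln(\varphi(0)/\varphi(T))=\int_0^Tg/\varphi$ from below. By
Lemma~\ref{le:path}(i), $\varphi/g\le-rr'\le D$. Hence $\Lambda\ge T/D$, and the
Cauchy--Schwarz inequality gives
\[
T^2\le\int_0^T\frac g\varphi\,\int_0^T\frac\varphi g\le\frac{\Lambda D^2}2 .
\]
This is a continuous form of the argument in \cite[Theorem 3.4]{RL}, and it accounts for the
first two terms.

For the third term we may assume $\kappa>0$ and $T>D$, so that $\Lambda>2$. After
multiplying all distances by $\kappa$, we may also assume $\kappa=1$. Both inequalities of
Lemma~\ref{le:window} have the form
\begin{equation}\label{eq:form}
T-a\le\lambda\bigl(r(a)-r(T)\bigr)+\theta\,\Gamma+\tau,
\qquad\text{with }\lambda\ge1\text{ and }\theta,\tau>0 .
\end{equation}
We show that \eqref{eq:form} implies $T\le\lambda D+\theta\Lambda+\tau$. This is clear if
$T<\theta$. Otherwise take $a=\theta$. As $g$ is nonincreasing, $g(a)\le\varphi(0)/a$. Also
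$g(T)\ge\varphi(T)/r(T)$ by Lemma~\ref{le:path}(i). Hence
\[
\theta\,\Gamma\le\theta\Lambda+\theta\ln\frac{r(T)}\theta\le\theta\Lambda+r(T)-\theta .
\]
Substituting this into \eqref{eq:form}, and using $\lambda\ge1$ and $r(a)\le D$, proves the
implication.

Put $\xi=\Lambda/D$. Since $1\le\Lambda/2$, we have obtained
\[
\frac TD\le1+21\xi
\qquad\text{and}\qquad
\frac TD\le\frac8{3\ell}+\frac{7\ell}6\,\xi\quad\text{for all }\ell\in(0,2].
\]
It remains to deduce $(T/D)^2\le1+50\xi$.
\begin{itemize}
\item If $\xi\le1/56$, then $(1+21\xi)^2=1+(42+441\xi)\xi\le1+50\xi$.
\item If $1/56\le\xi\le4/7$, take $\ell=2$, which gives $T/D\le(4+7\xi)/3$. The convex
function $(4+7\xi)^2/9-1-50\xi$ is negative at both ends of this interval.
\item If $\xi\ge4/7$, take $\ell=4/\sqrt{7\xi}$, which gives $(T/D)^2\le112\xi/9$.
\end{itemize}
This proves \eqref{eq:rate}, and the last assertion follows from its third term.
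\end{proof}

\begin{remark}
Take $\bar p=\mathcal P_{\Omega^*}(p_0)$. If $\ln(1/\varepsilon)=o(\kappa D)$ and $t=o(D)$,
then \eqref{eq:K} asks for $(1+o(1))D/t$ steps. This is asymptotically the number of steps of
length $t$ along the geodesic from $p_0$ to $\Omega^*$.
\end{remark}

\begin{remark}
A nonzero step of the classical proximal point method is a ball-proximal step of radius
$d(p_k,p_{k+1})$. Let $\kappa>0$ and $D=\dist(p_0,\Omega^*)$. As long as the relative gap
is at least $\varepsilon$, a proximal trajectory therefore has length at most
$(D^2+50\kappa^{-1}D\ln(1/\varepsilon))^{1/2}$, whatever the dimension and the proximal
parameters.
\end{remark}

\subsection{Asymptotic convergence analysis}

In the dichotomy \cite[Theorem 22]{BFPYZ}, convergence to a minimizer can be strengthened to
finite termination. The use of self-contractedness for this purpose is due to \cite{RL}.

\begin{theorem}\label{th:dich}
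Suppose that $\sum_kt_k=+\infty$. Then $f(p_k)\to f^*$, even if $f^*=-\infty$. If
$\Omega^*\ne\varnothing$, then $p_K\in\Omega^*$ for some finite $K$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:rate} gives $\lim_kf(p_k)\le f(\bar p)$ whenever $f(\bar p)<f(p_0)$, which
proves the first claim. Suppose that $\Omega^*\ne\varnothing$ and that no iterate is optimal.
Lemma~\ref{le:drop} with $z\in\Omega^*$ shows that $(p_k)$ is bounded. The same lemma with
$z=p_l$, $l>k$, shows that $(p_k)$ is self-contracted. Since $d(p_k,p_{k+1})=t_k$, this
contradicts Theorem~\ref{th:sc}(ii).
\end{proof}

The length bound of \cite[Theorem 3.3]{OhtaSC} involves the volume of a neighbourhood of the
trajectory. In $\mathbb H^n$, bounding this by the volume of a ball costs a factor of order
$e^{(n-1)D}$. The next result removes the dimension from the exponent. For steepest descent
curves with $n=2$, compare the perimeter bound of Giannotti and Spiro \cite{GS}.

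\begin{theorem}\label{th:hyp}
Let $\M=\mathbb H^n$, $\Omega^*\ne\varnothing$ and $\dist(p_0,\Omega^*)\le D$.
\begin{enumerate}
\item If $T_K\ge L_n\sinh D$, then $p_K\in\Omega^*$.
\item If $t_k\equiv t\le\min\{1,D\}$, then the method reaches $\Omega^*$ within $(8+2L_n)B$
steps, where $B=t^{-2}\ln(1+t\sinh D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $p_K\notin\Omega^*$, and let $p^*=\mathcal P_{\Omega^*}(p_0)$. Put
$x_k=p_k$ for $k\le K$, $x_{K+1}=p^*$ and $r_k=d(x_k,p^*)$. By Lemma~\ref{le:drop}, $(x_k)$
is self-contracted and $(r_k)$ is nonincreasing. In the hyperboloid model centred at $p^*$,
write $x_k=(\cosh r_k,X_k)$, where $X_k\in\mathbb R^n$ and $\|X_k\|=\sinh r_k$. From
$\cosh d(x_i,x_l)=\cosh r_i\cosh r_l-\langle X_i,X_l\rangle$ we get
\[
\|X_i-X_l\|^2=2\bigl(\cosh d(x_i,x_l)-1\bigr)+(\cosh r_i-\cosh r_l)^2 .
\]
Both terms on the right are nonincreasing in $i\le l$, so $(X_k)$ is self-contracted in
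$\mathbb R^n$. The identity also gives $d(x_i,x_l)\le\|X_i-X_l\|$. By
Theorem~\ref{th:sc}(i), $T_K<T_K+r_K\le L_n\sinh r_0\le L_n\sinh D$.

(ii) Put $\xi=t\sinh D$, and define $\rho\le D$ by $t\sinh\rho=\min\{\xi,1\}$. Then
\[
D-\rho\le\ln\frac{\sinh D}{\sinh\rho}\le\ln(1+\xi),
\qquad
1\le\frac{\sinh\rho}t=\frac{\min\{\xi,1\}}{t^2}\le2B .
\]
We have $\psi(t)\ge t^2/2$ and $\psi'\le2$. By Lemma~\ref{le:drop}, at most
$1+4(D-\rho)/t^2\le1+4B$ nonoptimal iterates are farther than $\rho$ from $p^*$. By (i),
started at the first of the remaining nonoptimal iterates, there are at most
$1+L_n\sinh(\rho)/t\le1+2L_nB$ of those. Adding the two counts and using $2\le4B$ proves the
claim.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

By Lemma~\ref{le:nested}, lower bounds only require nested convex sets at prescribed
distances.

\begin{proposition}\label{pr:sets}
Let $\kappa\ge0$, $D>0$, $q\in(0,1)$, $J\ge1$ and $n\ge2$. Let $a_0,\dots,a_{J-1}>0$ satisfy
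\begin{equation}\label{eq:adm}
qa_{j-1}\le a_j\quad(0<j<J),\qquad\quad\sum_{j<J}\psi(a_j)<\psi(D),
\end{equation}
and define $\rho_j>0$ by $\psi(\rho_j)=\psi(D)-\sum_{i<j}\psi(a_i)$. Then a configuration as
in Lemma~\ref{le:nested}, with $d(x_0,o)=D$ and $\dist(x_j,C_j)=a_j$ for $j<J$, exists in
each of the following manifolds:
\begin{enumerate}
\item $\mathbb M_\kappa^{J+1}$;
\item $\mathbb M^n_\kappa$, provided that $\sum_{j<J}\sn(a_j)/\sn(\rho_j)\le1$;
\item some $n$-dimensional Hadamard manifold with sectional curvature at most $-\kappa^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\rho_j>a_j$ for $j<J$. In (i) and (ii), the triangle with vertices $o$, $x_j$ and
$y_j=\mathcal P_{C_j}(x_j)$ will have a right angle at $y_j$. By Lemma~\ref{le:comp}(iii), if
$d(x_j,o)\ge\rho_j$, then every point of $[x_j,y_j]$ is at distance at least $\rho_{j+1}$
from $o$. So $d(x_j,o)\ge\rho_j>a_j$ holds by induction at each stage.

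(i) We choose complete totally geodesic subspaces $C_j\ni o$ of dimension $J-j$, starting
from $C_{-1}=\mathbb M_\kappa^{J+1}$ and $a_{-1}=0$. For $0\le j<J$, the hyperplanes of
$C_{j-1}$ through $o$ form a connected family, and their distance from $x_j$ varies
continuously. One of them contains $\mathcal P_{C_{j-1}}(x_j)$ and has distance
$qa_{j-1}\le a_j$. Another is orthogonal to $\log_ox_j$ at $o$ and has distance
$d(x_j,o)>a_j$. Let $C_j$ be one with distance $a_j$.

(ii) We work in a totally geodesic plane, with polar coordinates $(r,\theta)$ about $o$, and
put $x_0=(D,0)$. Given $x_j$, take the right triangle with hypotenuse $[o,x_j]$ whose third
vertex $y_j$ lies counterclockwise from $x_j$ and satisfies $d(x_j,y_j)=a_j$. Let
$x_{j+1}\in[x_j,y_j]$ be at distance $qa_j$ from $y_j$. The angle $\omega_j<\pi/2$ of this
triangle at $o$ satisfies $\sin\omega_j=\sn(a_j)/\sn d(x_j,o)$.

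Follow $\theta$ continuously, as a real number, along these segments, and let $\vartheta_j$
be its value at $y_j$. The angle at $o$ from $x_{j+1}$ to $y_j$ has sine
$\sn(qa_j)/\sn d(x_{j+1},o)$. For $j<J-1$, it is at most $\omega_{j+1}$ by \eqref{eq:adm}.
Thus
\begin{equation}\label{eq:angles}
0<\vartheta_0\le\dots\le\vartheta_{J-1}\le\sum_{j<J}\omega_j .
\end{equation}
Since $\omega_j\le\frac\pi2\sin\omega_j$, the hypothesis of (ii) gives
$\vartheta_{J-1}\le\pi/2$.

For $j<J$, let $C_j$ be the closed sector $\{\vartheta_j\le\theta\le\pi\}$ with apex $o$.
These sectors are nested. Each is convex, being the intersection of two half-planes bounded
by complete geodesics. The segment $[x_j,y_j]$ reaches the half-plane
$\{\vartheta_j\le\theta\le\vartheta_j+\pi\}\supset C_j$ orthogonally from outside, at the
point $y_j\in C_j$. Hence $y_j=\mathcal P_{C_j}(x_j)$, as required.

(iii) We make room for the angles by adding negative curvature near $o$. Choose
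$\delta\in(0,D)$ with $\sum_j\psi(a_j)+\psi(\delta)<\psi(D-\delta)$, and a smooth nonzero
function $\chi\ge0$ with compact support in $(0,\delta)$. For $\mu>0$, let $w$ solve
\[
w''=(\kappa^2+\mu\chi)\,w,\qquad w(0)=0,\quad w'(0)=1 .
\]
Since $w=\sn$ near $0$, the metric $dr^2+w(r)^2g_{\mathbb S^{n-1}}$ on $\mathbb R^n$ is smooth
and complete. Its sectional curvatures lie between $-w''/w$ and $(1-w'^2)/w^2$
\cite[Chapter 4]{Petersen}. Both numbers are at most $-\kappa^2$, the second because
$(w'^2-\kappa^2w^2)'=2\mu\chi ww'\ge0$. A plane through the origin $o$ is totally geodesic,
hence convex, and carries the metric $dr^2+w^2d\theta^2$.

The function $w'\sn-w\sn'$ vanishes at $0$ and is nondecreasing, so $w'/w\ge\sn'/\sn$. As
$\sn'/\sn$ tends to $+\infty$ at $0$, there is $\delta'\in[0,\delta)$ with
$(w'/w)(\delta)=(\sn'/\sn)(\delta-\delta')$. Uniqueness for the differential equation gives
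\[
w(r)=M\sn(r-\delta')\quad\text{for }r\ge\delta,
\qquad\text{where }M=\frac{w(\delta)}{\sn(\delta-\delta')}\ge\frac{w(\delta)}{\sn\delta}.
\]
From $w(r)\ge r$ we get $w(\delta)\ge\mu\int_0^\delta(\delta-r)\chi(r)\,r\,dr$. So we can fix
$\mu$ with $M\ge J$.

Construct $x_j$ and $y_j$ in $\mathbb M_\kappa^2$ as in (ii), with $D-\delta'$ in place of
$D$. Up to and including \eqref{eq:angles}, that construction used only \eqref{eq:adm}. By
the choice of $\delta$, all segments $[x_j,y_j]$ lie in $\{r>\delta\}$. On this region, with
$\theta$ real, the map $(r,\theta)\mapsto(r+\delta',\theta/M)$ is a local isometry into the
new plane. It preserves geodesic segments, their lengths, and their right angles with radial
lines. The image of $x_0$ is at distance $D$ from $o$, and $\vartheta_{J-1}/M\le\pi/2$. The
last paragraph of the proof of (ii) now applies to the image points and the sectors
$\{\vartheta_j/M\le\theta\le\pi\}$.
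\end{proof}

The first consequence is that Theorem~\ref{th:term} cannot be improved for any choice of
radii.

\begin{theorem}\label{th:exact}
Let $\kappa\ge0$, $n\ge2$, $K\ge1$ and $\sum_{k<K}\psi(t_k)<\psi(D)$. There are an
$n$-dimensional Hadamard manifold with curvature at most $-\kappa^2$, a Lipschitz convex
function on it, and a point $p_0$ with $\dist(p_0,\Omega^*)=D$, such that
$p_K\notin\Omega^*$. Such an example also exists in $\mathbb M_\kappa^{K+1}$. In particular,
for $t_k\equiv t$ the worst-case number of steps is exactly $\lceil\psi(D)/\psi(t)\rceil$.
\end{theorem}

\begin{proof}
Take $J=K$ and $a_j=t_j/(1-q)$. Then \eqref{eq:adm} holds for small $q>0$.
Proposition~\ref{pr:sets}(i), (iii) and Lemma~\ref{le:nested} give a function for which
$p_k=x_k$ for all $k\le K$. Thus $f(p_K)=q^K>0=f^*$.
\end{proof}

We turn to the function values. Fix $n\ge2$, $\kappa\ge0$, $D>0$ and $t_k\equiv t$. Let
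$N_\varepsilon$ be the least $K$ such that $f(p_K)-f^*\le\varepsilon(f(p_0)-f^*)$ for all
instances of \eqref{eq:problem} with $\dim\M=n$, curvature at most $-\kappa^2$ and
$\dist(p_0,\Omega^*)\le D$.

\begin{theorem}\label{th:order}
Let $0<t\le D$ and $0<\varepsilon\le1/2$. Put $A=D^2/(1+\kappa D)$ and
\[
Q=\min\Bigl\{\frac{\sqrt{A\ln(1/\varepsilon)}}{t},\ \frac A{t^2}\Bigr\}.
\]
Then $\frac1{17}(D/t+Q)\le N_\varepsilon\le8(D/t+Q)$.
\end{theorem}

\begin{proof}
Write $\Lambda=\ln(1/\varepsilon)$. Theorem~\ref{th:term} and \eqref{eq:psi} give
\[
N_\varepsilon\le1+\frac{3A(1+\kappa t)}{t^2}\le\frac{4D}t+\frac{3A}{t^2}.
\]
By Theorem~\ref{th:rate}, it also suffices that
$K^2t^2\ge D^2+\Lambda D^2\min\{1/2,\,50/(\kappa D)\}$, where the minimum is $1/2$ if
$\kappa=0$. The right side is at most $D^2+51A\Lambda$. Hence
$N_\varepsilon\le2D/t+\sqrt{51A\Lambda}/t$, and the upper bound follows.

The function $f=d(\cdot,o)$ with $d(p_0,o)=D$ shows that $N_\varepsilon\ge D/(2t)$. It
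remains to prove $N_\varepsilon\ge Q/15$. Put $J=\lfloor\min\{\Lambda,A/(5t^2)\}\rfloor$. If
$J=0$, then $\Lambda<1$ or $A<5t^2$, and in both cases $Q\le5D/t\le10N_\varepsilon$.

If $J\ge1$, put $m=\lfloor t^{-1}\sqrt{A/(5J)}\rfloor\ge1$, $q=1/2$ and $a_j=2mt$. By
\eqref{eq:psi}, $J\psi(2mt)\le4A/5<\psi(D)$, so Proposition~\ref{pr:sets}(iii) applies. By
Lemma~\ref{le:nested}, the method spends exactly $m$ steps on each segment $[x_j,x_{j+1}]$
with $j<J$. After $Jm$ steps the relative gap is $2^{-J}>\varepsilon$. Since
$J\ge\frac1{10}\min\{\Lambda,A/t^2\}$, we conclude that
\[
N_\varepsilon>Jm\ge\frac1{2t}\sqrt{\frac{AJ}5}\ge\frac Q{2\sqrt{50}}\ge\frac Q{15}.
\qedhere
\]
\end{proof}

Finally, Theorem~\ref{th:hyp} is sharp up to a factor that depends only on $n$.

\begin{theorem}\label{th:hyplow}
Let $n\ge2$, $0<t\le\min\{1,D\}$ and $B=t^{-2}\ln(1+t\sinh D)$. There are a Lipschitz convex
function on $\mathbb H^n$ and a point $p_0$ with $\dist(p_0,\Omega^*)=D$ for which RB--PPM
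with radius $t$ needs at least $B/8$ steps to reach $\Omega^*$.
\end{theorem}

\begin{proof}
If $D\le2$, then $B\le\sinh(D)/t\le2D/t$, and $f=d(\cdot,o)$ will do. The same function works
if $B<8$. Otherwise put $\xi=t\sinh D$, $J=\lfloor B/8\rfloor$, $q=1/2$ and $a_j=2t$. Then
$e^{2t^2J}\le(1+\xi)^{1/4}\le e^{D/4}$. Since $\cosh(2t)\le e^{2t^2}$, for $j\le J$ we have
\[
\frac{\cosh D}{\cosh(2t)^j}\ge e^{-2t^2j}\cosh D\ge\frac{e^{3D/4}}2>2 .
\]
Thus \eqref{eq:adm} holds. The left side equals $\cosh\rho_j$, so
$\sinh\rho_j\ge\frac12e^{-2t^2j}\cosh D$. Using $\sinh(2t)\le4t$, we obtain
\[
\sum_{j<J}\frac{\sinh a_j}{\sinh\rho_j}
\le\frac{8t}{\cosh D}\cdot\frac{(1+\xi)^{1/4}-1}{2t^2}
\le\frac{\xi}{t\cosh D}=\tanh D<1 .
\]
Proposition~\ref{pr:sets}(ii) and Lemma~\ref{le:nested} give an instance with
$p_J\notin\Omega^*$. It needs at least $J+1>B/8$ steps.
\end{proof}

Since $tB\to\sinh D$ as $t\to0$, the threshold in Theorem~\ref{th:hyp}(i) cannot be lowered
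below $\frac18\sinh D$.

\section{Final remarks}\label{sec:final}

Under an upper curvature bound, the termination time of RB--PPM is now known exactly, and
its complexity for function values is known up to absolute constants. We have not optimized
the constant $50$ in Theorem~\ref{th:rate}. With this value, the third term of
\eqref{eq:rate} can exceed the second only when $\kappa D>100$, and the best constant remains
open. On a manifold that contains flat planes, such as the cone of positive definite
matrices, our upper bounds apply only with $\kappa=0$.

The manifolds of Proposition~\ref{pr:sets}(iii) depend on $D$ and on the radii, and their
curvature has no uniform lower bound. Theorems~\ref{th:hyp} and~\ref{th:hyplow} settle the
case of fixed dimension and constant negative curvature. We do not know the sharp order in
fixed dimension when the curvature varies between two given bounds.

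\begin{thebibliography}{99}

\bibitem{BFPYZ} F.~Babu, O.~P. Ferreira, L.~F. Prudente, J.-C. Yao and X.~Zhao.
Ball-proximal point method on a Hadamard manifolds. arXiv:2605.03815, 2026.

\bibitem{BH} M.~R. Bridson and A.~Haefliger.
\emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{Carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford and
K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.

\bibitem{CB1} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for
strongly geodesically convex optimization, even with exact first-order oracles.
arXiv:2111.13263, 2021.

\bibitem{CB2} C.~Criscitiello and N.~Boumal. Curvature and complexity: better lower bounds
for geodesically convex optimization. arXiv:2306.02959, 2023.

\bibitem{DDDL} A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant.
Rectifiability of self-contracted curves in the Euclidean space and applications.
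\emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{DDDR} A.~Daniilidis, R.~Deville, E.~Durand-Cartagena and L.~Rifford.
Self-contracted curves in Riemannian manifolds.
\emph{J. Math. Anal. Appl.}, 457:1333--1352, 2018.

\bibitem{FO} O.~P. Ferreira and P.~R. Oliveira. Proximal point algorithm on Riemannian
manifolds. \emph{Optimization}, 51:257--270, 2002.

\bibitem{GS} C.~Giannotti and A.~Spiro. Steepest descent curves of convex functions on
surfaces of constant curvature. \emph{Israel J. Math.}, 191:279--306, 2012.

\bibitem{GLRR} K.~Gruntkowska, H.~Li, A.~Rane and P.~Richt\'arik. The ball-proximal
(=``broximal'') point method: a new algorithm, convergence theory, and applications.
arXiv:2502.02002, 2025.

\bibitem{OhtaSC} S.~Ohta. Self-contracted curves in CAT(0)-spaces and their rectifiability.
arXiv:1711.09284, 2017.

\bibitem{OhtaHyp} S.~Ohta. Discrete-time gradient flows in Gromov hyperbolic spaces.
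arXiv:2205.03156, 2022.

\bibitem{Petersen} P.~Petersen. \emph{Riemannian Geometry}, third edition. Springer, 2016.

\bibitem{RL} P.~Richt\'arik and H.~Li. A sharper theory of ball-proximal optimization:
convergence and radius selection. arXiv:2609.35147, 2026.

\end{thebibliography}
\end{document}
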